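# Data Amplification Beyond Additivity: A Universal Estimator and a Characterization of Sublinear Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

Data amplification lets $n$ samples do the work of many more. Its general theory covers properties that are additive or fully symmetric. We remove both assumptions.

We prove that $n$ samples are at least as informative as $nt$ pseudo-samples observed on a random $e^{-O(t)}$ fraction of the alphabet. Every bounded estimator built on the second kind of data converts into one built on the first, with the same bias and no larger variance, for every distribution. There is no slack term and no condition on the property.

Two characterizations follow. First, Lipschitz properties on $k$ symbols can be estimated from $o(k)$ samples if and only if they can be estimated from $o(k)$ samples that also reveal their exact probabilities. The trade-off we prove between the two sample sizes is optimal at fixed accuracy. Second, we determine which permutation groups make all their invariant Lipschitz properties estimable from $o(k)$ samples. For transitive groups $G$, the condition is $|G|^{1/k}\to\infty$.

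## 1 Distribution Properties

Let $\Delta_k$ be the set of distributions on an alphabet $\mathcal X$ of size $k\ge2$. A *property* is a function $f:\Delta_k\to\mathbb R$. It is *additive* if $f(p)=\sum_x f_x(p_x)$, *symmetric* if it is unchanged by every relabeling of $\mathcal X$, and *Lipschitz* if

$$|f(p)-f(p')|\le\|p-p'\|_1 .$$

Many Lipschitz properties are neither additive nor symmetric.

**Distance to a model.** For a class $\mathcal C\subseteq\Delta_k$, the quantity $\inf_{p'\in\mathcal C}\|p-p'\|_1$ measures misspecification and is the target of tolerant testing.

**Stratified properties.** The alphabet is divided into strata, each stratum is summarized by a number, and the summaries are combined nonlinearly.

**Invariant properties.** A permutation group $G$ acts on $\mathcal X$, and $f(gp)=f(p)$ for all $g\in G$. Examples are properties of a table that ignore row and column names, of a weighted graph that ignore vertex names, and of a taxonomy that ignore the order of siblings.

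Learning $p$ takes order $k$ samples. We ask which properties take fewer.

## 2 Recent Results

Let $n_f(\varepsilon)$ be the least positive number of i.i.d. samples from which $f(p)$ can be estimated with mean squared error at most $\varepsilon^2$ for all $p$. The empirical estimator gives $n_f(\varepsilon)\le\lceil k/\varepsilon^2\rceil$ for every Lipschitz $f$. We also use *Poisson sampling*, where the symbol counts $N_x\sim\mathrm{Poi}(np_x)$ are independent. Logarithms are natural, $0<\varepsilon<1$, and $c,C$ are positive absolute constants that may change between occurrences.

For a broad class of additive properties, Hao, Orlitsky, Suresh and Wu [1] showed that $2n$ samples match the empirical estimator with nearly $n\sqrt{\log n}$ samples. Their guarantee holds for every distribution, up to an additive slack. They asked whether amplification extends to certain non-additive properties. Hao and Orlitsky raised the factor to the optimal order $\log n$ [2], and obtained sample complexity of order $k/(\varepsilon^2\log k)$ for additive Lipschitz properties [3]. Hao and Li [4] treated additive properties of several distributions.

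For symmetric properties, Valiant and Valiant [5, 6] established the $k/\log k$ law. Profile maximum likelihood [7] and local moment matching [8] give unified estimators. The latter work learns $p$ up to relabeling and points to the broader question of inference up to a group action.

A separate literature studies stronger access to $p$. A *probability-revealing sample* is a pair $(X,p_X)$ with $X\sim p$ [9, 10]. Let $s_f(\varepsilon)$ be the analogue of $n_f(\varepsilon)$ for such samples. Clearly $s_f\le n_f$, and the gap can be large. At fixed accuracy, distance to uniformity has $s_f=O(1)$ and $n_f=\Theta(k/\log k)$.

## 3 New Results

The amplification methods above work one summand at a time, or with the multiset of probabilities. A general property offers neither option, so we amplify estimators instead.

Section 5 constructs a fixed family of laws $Q(\mu)$ on $[0,\infty)$. Like $\mathrm{Poi}(\mu)$, the law $Q(\mu)$ has mean $\mu$ and variance $\mu$. We call independent variables $Z_x\sim Q(ntp_x)$ the *pseudo-counts of $nt$ samples*.

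Let $S\subseteq\mathcal X$ contain each symbol independently with probability $\rho$, independently of $Z$. The *partial amplified sample* $Y$ is

$$Y_x=\begin{cases}Z_x,&x\in S,\\ *,&x\notin S.\end{cases}$$

**Theorem 1 (universal amplification).** *There is an absolute constant $C_0$ with the following property. Let $t\ge1$ and $\rho\le e^{-C_0t}$. For every bounded, possibly randomized estimator $\hat f(Y)$ there is an estimator $f^*(N)$ such that, for all $n$ and all $p$,*

$$\mathbb E f^*(N)=\mathbb E\hat f(Y),\qquad \operatorname{Var}f^*(N)\le\operatorname{Var}\hat f(Y).$$

*In particular, $\mathbb E(f^*-f(p))^2\le\mathbb E(\hat f-f(p))^2$ for every property $f$ and every $p$.*

Thus sampling noise can be traded for erasures. This leads to a characterization that covers every Lipschitz property.

**Theorem 2 (sublinear properties).** *Every Lipschitz property satisfies*

$$n_f(2\varepsilon)\le\frac{Ck}{\varepsilon^2\log\big(e+\varepsilon^8k/s_f(\varepsilon)\big)}.$$

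*Hence a sequence of Lipschitz properties has $n_f(\varepsilon)=o(k)$ for every fixed $\varepsilon$ if and only if it has $s_f(\varepsilon)=o(k)$ for every fixed $\varepsilon$.*

*The trade-off is optimal at fixed accuracy. There is $\varepsilon_0>0$ such that, whenever $k=rb$ with integers $r,b\ge C$, some Lipschitz $f$ has $s_f(\varepsilon)\le\lceil r/\varepsilon^2\rceil$ for all $\varepsilon$, while $n_f(\varepsilon_0)\ge ck/\log(k/r)$.*

Next we determine how much symmetry amplification requires. For a permutation group $G$ on $\mathcal X$, define

- $d_G(p,p')=\min_{g\in G}\|p-gp'\|_1$;
- $O_G(q)$, the number of $G$-orbits on the colorings $[q]^{\mathcal X}$;
- $n_G(\varepsilon)$, the largest $n_f(\varepsilon)$ over $G$-invariant Lipschitz properties $f$.

An estimate of $p$ in $d_G$ estimates all these properties at once.

**Theorem 3 (learning up to any group).** *Let $G$ be any permutation group, let $n\ge1$ and $q\ge2$ be integers, and put $R=\lceil\sqrt{n/k}\rceil$. Some estimator $\hat p$ using $3n$ samples satisfies, for all $p$,*

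$$\mathbb E\,d_G(\hat p,p)^2\le\frac Cn\cdot\frac{k+\log O_G(qR)}{\log q}.$$

**Theorem 4 (which symmetries amplify).**

*(a) A sequence of permutation groups has $n_G(\varepsilon)=o(k)$ for every fixed $\varepsilon$ if and only if $\log O_G(q)=o(k)$ for every fixed $q$.*

*(b) Every transitive group satisfies*

$$n_G(\varepsilon)\le\frac{Ck}{\varepsilon^2\log\big(e+\varepsilon|G|^{1/k}\big)},\qquad\text{and}\qquad n_G(\varepsilon)\ge\frac{ck}{\varepsilon^2}\ \text{ when }\ \varepsilon\le c\,|G|^{-1/k}.$$

## 4 Implications

**Sublinear estimation without approximation theory.** To prove an $O(k/\log k)$ bound at fixed accuracy, it now suffices to estimate the property from $k^{0.99}$ probability-revealing samples.

For example, $\|p-p'\|_1=2\,\mathbb E_{X\sim p}(1-p'_X/p_X)_+$. By Hoeffding's inequality, the distance to a class with an $\varepsilon$-cover of size $M$ has $s_f(2\varepsilon)=O(\varepsilon^{-2}\log 2M)$. So the distance to any class with subexponential covering numbers is estimable from $o(k)$ samples.

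In the other direction, every linear lower bound for a Lipschitz property remains valid, at half the error, when the samples reveal their probabilities.

**A threshold for symmetry.** For transitive groups, the order alone decides whether all invariant Lipschitz properties are sublinear. It also locates the accuracy at which amplification stops. The empirical estimator is minimax rate-optimal over these properties for $\varepsilon\ll|G|^{-1/k}$, and the bound $k/\varepsilon^2$ improves by an unbounded factor for $\varepsilon\gg|G|^{-1/k}$.

- The symmetric group has $|G|^{1/k}\asymp k$, which gives the $k/\log k$ upper bound.
- The automorphism group of a complete $b$-ary tree of any depth has $|G|^{1/k}\asymp b$ on the leaves. Its invariant properties are all sublinear exactly when $b\to\infty$.
- Cyclic shifts, vertex relabelings of a graph, and row and column relabelings of a square table have bounded $|G|^{1/k}$. Each has an invariant property that needs $\Omega(k)$ samples.
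- By [15], the same holds for every primitive group other than the alternating and symmetric groups.

**Additive properties.** Competitive guarantees of the kind in [1, 2] are a short special case. Let each $f_x$ be 1-Lipschitz and constant beyond 1. Take $m=\delta nt$ and $F_x(\mu)=\mathbb Ef_x(\mathrm{Poi}(\mu)/m)$, so that $|F_x'|\le1/m$ and $|F_x''|\le2/m$. Let $\bar p$ be the empirical distribution of $n$ further samples, and set

$$\hat f=\sum_xF_x(m\bar p_x)+\frac1\rho\sum_{x\in S}\big(F_x(\delta Z_x)-F_x(m\bar p_x)\big).$$

Its variance is at most $2/(\rho n)$. By Taylor's formula, its mean is within $\delta$ of $\sum_xF_x(mp_x)$, the mean of the plug-in estimator with $\mathrm{Poi}(m)$ samples and counts divided by $m$. Theorem 1, applied given $\bar p$, allows $t=c\log n$ with $\rho=n^{-0.01}$.

Sections 5 and 6 construct the pseudo-counts and $f^*$. Section 7 discusses the limits of Theorem 1. The proofs are in the appendices.

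## 5 Pseudo-counts

Fix a radial probability density $\phi$ on $\mathbb R^4$ such that

$$\hat\phi\text{ has compact support},\qquad \phi(v)\asymp(1+|v|)^{-8},\qquad\int|v|^2\phi(v)\,dv=1. \tag{1}$$

To obtain one, take a nonzero real radial Schwartz function $\psi$ whose Fourier transform has compact support. Convolve $\psi^2$ with $(1+|v|)^{-8}$, then normalize and dilate.

Let $\nu$ be a bounded, integrable, radial function on $\mathbb R^4$, possibly signed. Define a kernel on $[0,\infty)$ by

$$\mathcal K_\nu g(z)=g(0)\int\nu+z\int\frac{g(|y+v|^2)-g(0)}{|y+v|^2}\,\nu(v)\,dv,\qquad |y|^2=z. \tag{2}$$

By Newton's theorem in $\mathbb R^4$, the average of $|y+v|^{-2}$ over the sphere $|v|=r$ is $\max(|y|,r)^{-2}$. So if $\nu\ge0$, the total coefficient of $g(0)$ in (2) is nonnegative, and $\mathcal K_\nu$ is a positive kernel of mass $\int\nu$.

We define $Q(\mu)=\mathcal K_\phi(\mu,\cdot)$. Taking $g(z)=z$ and $g(z)=z^2$ in (2) gives first moment $\mu$ and second moment $\mu(\mu+1)$, as required.

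## 6 The Estimator $f^*$

Let $\phi_t(v)=t^2\phi(\sqrt t\,v)$. By scaling, $\mathcal K_{\phi_t}(\lambda,\cdot)$ is the law of $Z/t$ for $Z\sim Q(t\lambda)$.

Let $\gamma(v)=\pi^{-2}e^{-|v|^2}$, and let $\Gamma_j$ be a sum of $j$ independent standard exponential variables, with $\Gamma_0=0$. We will see that $\Gamma_N$ has law $\mathcal K_\gamma(\lambda,\cdot)$ when $N\sim\mathrm{Poi}(\lambda)$. Passing from counts to pseudo-counts therefore amounts to removing $\gamma$ and inserting $\phi_t$.

Fix a smooth, radial, compactly supported function $\chi$ that equals 1 on the support of $\hat\phi$. Define $\eta$ and $\zeta$ by

$$\hat\eta(\omega)=e^{|\omega|^2/4}\chi(\omega/\sqrt t),\qquad\zeta=\eta*\phi_t .$$

Since $\hat\gamma(\omega)=e^{-|\omega|^2/4}$, we have $\gamma*\zeta=\phi_t$ and $\int\zeta=1$.

For a bounded function $g$ on $[0,\infty)\cup\{*\}$, write $g_t(z)=g(tz)$ and put

$$Ug(j)=\mathbb E\,\mathcal K_\zeta g_t(\Gamma_j),\qquad \mathcal Tg(j)=(1-\rho)\,g(*)+\rho\,Ug(j).$$

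Average $\hat f$ over its internal randomness, and then apply $\mathcal T$ in each coordinate:

$$f^*=\mathcal T^{\otimes k}\hat f .$$

Deconvolution multiplies the variance by up to $e^{C_0t}$ in each coordinate, which would be fatal over $k$ coordinates. Erasure cancels this loss. An observation present with probability $\rho$ contributes variance proportional to $\rho$, while a term with coefficient $\rho$ contributes variance proportional to $\rho^2$.

Several ingredients come from earlier work. Band-limited deconvolution kernels are classical [11], and are related to the Bessel smoothing of [1, 12]. Formula (2) follows the $h$-transform between Bessel processes of dimensions 4 and 0 [13]. Tensorized comparison with an erasure channel appears in strong data-processing inequalities [14], where erasure bounds a noisy channel from above. Here the comparison runs in the other direction.

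## 7 Limits of Theorem 1

*The fraction $\rho$ must be exponentially small in $t$.* The statistic $\rho^{-1}\sum_{x\in S}(1/k-Z_x/(nt))_+$ estimates half the distance to uniformity with bias at most $\sqrt{k/(nt)}$ and variance at most $1/(\rho k)$. Take $k=\lceil C/\rho\rceil$ and $n=Ck/t$. If the conclusion of Theorem 1 holds for $(t,\rho)$, the $\Omega(k/\log k)$ lower bound of [5, 6] forces $\rho\le Ce^{-ct}$.

*Pseudo-counts cannot be replaced by Poisson counts.* With Poisson counts, the indicator of $Y_x=0$ has mean $\rho e^{-tnp_x}$. Its only estimator that is unbiased for all $n$ and $p$ is the Good–Toulmin term $\rho(1-t)^{N_x}$. For $t>2$ this term has unbounded variance.

## 8 Conclusion

Amplification is available whenever a Lipschitz property can be read from a vanishing fraction of the probabilities, sampled according to $p$. This condition is also necessary for sublinear estimation. Additivity and sufficient symmetry are two ways to meet it.

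Our results concern sample size, and we make no claim about running time. We also do not claim that Theorem 3 gives the exact gain for every individual group. Both questions remain open.

---

## Appendix A. Outline

Appendix B proves Theorem 1, and Appendix C proves the upper bound in Theorem 2. Appendix D finds a large subgroup of simple form inside any permutation group. Appendices E and F use it to prove Theorem 3. Appendix G proves the lower bounds and Theorem 4.

A $\mathrm{Poi}(n)$ sample can be drawn from $2n$ samples except with probability $1/n$. Our estimates can be projected so that their errors are at most 2. Passing to a fixed sample size therefore adds at most $4/n$ to the mean squared error.

## Appendix B. Universal Amplification

**Lemma 1.** *We have $\mathcal K_\nu\mathcal K_{\nu'}=\mathcal K_{\nu*\nu'}$ on bounded functions. If $N\sim\mathrm{Poi}(\lambda)$, then $\Gamma_N$ has law $\mathcal K_\gamma(\lambda,\cdot)$.*

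*Proof.* The first identity is clear on constants. If $g(0)=0$, put $\tilde g(y)=g(|y|^2)/|y|^2$. Then (2) says that $\mathcal K_\nu g(0)=0$ and $\widetilde{\mathcal K_\nu g}=\nu*\tilde g$, and the identity follows.

For the second claim take $g(z)=e^{-uz}$, so that $(g(z)-1)/z=-\int_0^ue^{-rz}dr$. A Gaussian integral gives

$$\mathcal K_\gamma g(\lambda)=1-\int_0^u\frac{\lambda}{(1+r)^2}\,e^{-\lambda r/(1+r)}\,dr=e^{-\lambda u/(1+u)}.$$

This equals $\mathbb E(1+u)^{-N}=\mathbb Ee^{-u\Gamma_N}$. ∎

**Lemma 2.** *For $t\ge1$, we have $\|\zeta\|_1\le e^{Ct}$, and $\gamma*|\zeta|\le e^{Ct}\phi_t$ pointwise.*

*Proof.* The function $\hat\eta$ is supported in a ball of radius $C\sqrt t$, and its derivatives of order at most 14 have $L^1$ norms at most $e^{Ct}$. Hence $|\eta(v)|\le e^{Ct}(1+|v|)^{-14}$.

Put $\|\nu\|_*=\int|\nu(v)|(1+\sqrt t|v|)^8dv$. Then $\|\eta\|_*$ and $\|\gamma\|_*$ are at most $e^{Ct}$. By (1),

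$$\phi_t(y-v)\le C(1+\sqrt t|v|)^8\phi_t(y),$$

so $|\nu|*\phi_t\le C\|\nu\|_*\phi_t$. Apply this first with $\nu=\eta$ and then with $\nu=\gamma$. ∎

**Lemma 3.** *There is a constant $C_0$ such that, for all $\lambda\ge0$, $N\sim\mathrm{Poi}(\lambda)$, $Z\sim Q(t\lambda)$ and bounded $g$,*

$$\mathbb E\,Ug(N)=\mathbb Eg(Z),\qquad\operatorname{Var}Ug(N)\le e^{C_0t}\operatorname{Var}g(Z).$$

*Proof.* By Lemma 1, $\mathbb E\,Ug(N)=\mathcal K_{\gamma*\zeta}g_t(\lambda)=\mathcal K_{\phi_t}g_t(\lambda)=\mathbb Eg(Z)$.

The map $\nu\mapsto\mathcal K_\nu$ is linear and positive, hence monotone. Cauchy–Schwarz gives $(\mathcal K_\zeta g_t)^2\le\|\zeta\|_1\mathcal K_{|\zeta|}(g_t^2)$. By Jensen's inequality and Lemmas 1 and 2,

$$\mathbb E\,(Ug(N))^2\le\|\zeta\|_1\,\mathcal K_{\gamma*|\zeta|}(g_t^2)(\lambda)\le e^{C_0t}\,\mathbb E\,g(Z)^2 .$$

Since $U1=1$, applying this to $g-\mathbb Eg(Z)$ proves the variance bound. ∎

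**Proof of Theorem 1.** For one symbol, Lemma 3 gives $\mathbb E\,\mathcal Tg(N_x)=\mathbb Eg(Y_x)$ and

$$\operatorname{Var}\mathcal Tg(N_x)\le\rho^2e^{C_0t}\operatorname{Var}g(Z_x)\le\rho\operatorname{Var}g(Z_x)\le\operatorname{Var}g(Y_x).$$

The last step is the law of total variance, conditioning on whether $x\in S$. So $\mathcal T$ preserves the mean and does not increase the second moment.

Averaging out the internal randomness of $\hat f$ has the same two properties. Now take $N$ independent of $Y$, and replace the coordinates $Y_x$ by $N_x$ one at a time, applying $\mathcal T$ in the replaced coordinate. Conditionally on the other coordinates, each step preserves the mean and does not increase the second moment. After $k$ steps we reach $f^*$. ∎

## Appendix C. Simulating Probability-Revealing Samples

We prove the upper bound in Theorem 2. The plan is to define a distribution $\tilde p$ close to $p$, and to simulate revealing samples from $\tilde p$ using the partial amplified sample. The difficulty is that $\tilde p$ must sum exactly to 1, although most of its coordinates are unseen.

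**Parameters.** Let $s=s_f(\varepsilon)$ and $\delta=c_1\varepsilon$, where $c_1$ is a small constant. Define $t>0$ by

$$6t^3e^{C_0t}=\delta^8k/s .$$

If $t<2$, then $\varepsilon^8k/s\le C$ and the empirical estimator suffices. Otherwise $t\ge c\log(e+\varepsilon^8k/s)$. Put

$$n=\Big\lceil\frac{k}{\delta^2t}\Big\rceil,\qquad\rho=e^{-C_0t},\qquad m=2s+\frac4{\delta^2},\qquad\beta=\frac{t^2}{\delta^2\rho k}.$$

Since $m\le6s/\delta^2$,

$$\beta\le tm\beta\le\delta^4,\qquad tm/k\le\delta^6\rho. \tag{3}$$

All estimates are kept in the range of $f$, an interval of length at most 2. The constants $C$ below do not depend on $c_1$.

**Step 1: a vector close to $p$.** Let $\bar p$ be the empirical distribution of a pilot sample of size $n$. Let $H=\{x:\bar p_x>t/k\}$ and $L=\mathcal X\setminus H$. Then $|H|\le k/t$, so $\ell=|L|\ge k/2$. Put

$$w_x=\bar p_x\quad(x\in H),\qquad w_x=\min\{Z_x/(nt),\,t/k\}\quad(x\in L).$$

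For $x\in L$,

$$|w_x-p_x|\le|Z_x/(nt)-p_x|+|\bar p_x-p_x|\,\mathbf 1_{p_x>t/k}.$$

At most $k/t$ symbols have $p_x>t/k$. Also $\mathbb E\|\bar p-p\|_2^2\le1/n$ and $\mathbb E\|Z/(nt)-p\|_2^2=1/(nt)$. Cauchy–Schwarz therefore gives

$$\mathbb E\|w-p\|_1^2\le Ck/(nt)\le C\delta^2. \tag{4}$$

**Step 2: exact normalization.** Let $S_1$ contain each symbol independently with probability $\rho/2$. Estimate $\sigma=\|w\|_1$ by

$$\hat\sigma=\sum_{x\in H}w_x+\frac2\rho\sum_{x\in L\cap S_1}w_x .$$

Given the pilot and $Z$, this is unbiased with variance at most $2t^2/(\rho k)=2\delta^2\beta$.

Let $K=\lceil k/\delta\rceil$ and $D_0=\lfloor\ell/2\rfloor$. If $\hat\sigma<1/2$, the estimator outputs an arbitrary value. Otherwise, round each number $(K-D_0)w_x/\hat\sigma$ to a neighboring integer $v_x$, independently and without bias. Put $D=K-\sum_xv_x$. Then

$$D-D_0=(K-D_0)(1-\sigma/\hat\sigma)-\xi,$$

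where the total rounding error $\xi$ has conditional mean 0 and conditional variance at most $k/4$. Hence

$$\mathbb E\big[(D-D_0)^2;\ \hat\sigma\ge1/2\big]\le C\beta k^2. \tag{5}$$

Let $\mathcal G$ be the event that $\hat\sigma\ge1/2$ and $|D-D_0|\le\ell/10$. By (3)–(5) and Chebyshev's inequality, $\mathbb P(\mathcal G^c)\le C\delta^2$.

On $\mathcal G$, choose a uniformly random $D$-element subset $B$ of $L$, and set

$$\tilde p=(v+\mathbf 1_B)/K .$$

This is a distribution, and $\tilde p_x\le4t/k$ on $L$. It is within $2k/K\le2\delta$ in $\ell_1$ of a multiple of $w$. Comparing total masses, that multiple is within $2\delta+|\sigma-1|$ of $w$. Therefore

$$\|\tilde p-p\|_1\le2\|w-p\|_1+4\delta. \tag{6}$$

**Step 3: an ideal estimator.** For $x\in L$, draw independent $R_x\sim\mathrm{Poi}(4tm/k)$, and keep each of the $R_x$ copies of $x$ with probability $k\tilde p_x/(4t)$. For $x\in H$, draw $\mathrm{Poi}(m\tilde p_x)$ copies. In random order, these copies form a $\mathrm{Poi}(m)$ sample from $\tilde p$.

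Its size is less than $s$ with probability at most $4/m\le\delta^2$. Otherwise, give its first $s$ elements and their $\tilde p$-probabilities to the optimal probability-revealing estimator. By (4) and (6), the result has root mean squared error at most $\varepsilon+C\delta$ for $f(p)$, including the failure events.

**Step 4: removing the unknown $D$.** Let $V=\{x\in L:R_x>0\}$, so $\mathbb E|V|\le4tm$. Step 3 uses $\tilde p$ only on $H\cup V$. On $\mathcal G$, it depends on the pseudo-counts outside $S_1\cup V$ only through $D$, and on $D$ only through $B\cap V$.

The actual estimator uses a uniformly random $D_0$-element subset in place of $B$. To compare the two, suppose that $\mathcal G$ holds and $|V|\le\ell/10$, and reveal membership in the subset one element of $V$ at a time. Under either subset size, each conditional probability lies in $[1/4,3/4]$. The two probabilities differ by at most $C|D-D_0|/k$. By the chain rule for relative entropy and Pinsker's inequality, the two laws of $B\cap V$ are within total variation distance

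$$C\sqrt{|V|}\;|D-D_0|/k .$$

By (5), Cauchy–Schwarz and Markov's inequality, the two estimators can be coupled to agree except with probability

$$C\big(\delta^2+\sqrt{tm\beta}+tm/k\big)\le C\delta^2 .$$

So the actual estimator also has root mean squared error at most $\varepsilon+C\delta$.

**Step 5: amplification.** Draw the variables $R_x$ for all $x\in\mathcal X$. By (3), the set $S=S_1\cup\{x:R_x>0\}$ contains each symbol independently with a common probability at most $\rho$. Given $S$, the estimator can generate $S_1$ and the $R_x$ itself. Given the pilot, it is therefore a bounded randomized function of a partial amplified sample.

Apply Theorem 1 conditionally on the pilot, and pass to a fixed sample size using $1/n\le\delta^2$. This gives error $\varepsilon+C\delta\le2\varepsilon$ from $3n$ samples. ∎

## Appendix D. Large Permutation Groups

A *tower* on a finite set is defined recursively as a partition into singletons and *racks*. A rack $v$ consists of $b_v\ge5$ disjoint *columns*. Each column is identified with one set $U_v$, of size $w_v$, which itself carries a tower.

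The group of a rack is the wreath product $W(v)=W(U_v)\wr\mathrm{Alt}(b_v)$. The group of a tower is the direct product of the groups of its top-level racks.

"The racks of a tower" will include those nested inside columns. Along the racks containing a given point, the widths $w_v$ grow by a factor of at least 5. A tower is *regular* if the sequence of pairs $(w_v,b_v)$ is the same for all points.

**Lemma 4.** *Every permutation group $G$ on $k$ points contains a tower group $W$ with $[G:W]\le C^k$. If $G$ is transitive, the tower can be chosen regular.*

The role of alternating composition factors in large groups is well known [17, 18]. Our proof uses Wielandt's description of composition factors by subnormal subgroups [16], and a commutator argument in the style of Bochert. The one deep input is the theorem of Praeger and Saxl [15]: *a primitive group of degree $b$ that does not contain $\mathrm{Alt}(b)$ has order less than $4^b$.*

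*Proof.* Let $b_0$ be a sufficiently large absolute constant.

**Step 1: nodes.** On each orbit of $G$, choose a maximal chain of invariant partitions from the singletons to the whole orbit. Call these partitions *levels*, and call their non-singleton blocks *nodes*. A node $B$ has $b_B$ children, each of size $D_B$. Its setwise stabilizer induces a primitive group $P_B$ on the children.

Put $\omega_B=b_B\sqrt{D_B}=|B|/\sqrt{D_B}$. Since $D_B$ at least doubles from one level to the next,

$$\sum_B\omega_B\le Ck. \tag{7}$$

Call $B$ *thin* if $P_B\ge\mathrm{Alt}(b_B)$, $b_B\ge b_0$ and $D_B\le\log^2b_B$. Every other node satisfies $\log|P_B|\le C\omega_B$, by Praeger–Saxl or by $\log b!\le b\log b$.

**Step 2: factors.** Call a subnormal subgroup $M$ of $G$ a *factor* if it has a unique maximal normal subgroup $M^*$, and $M/M^*\cong\mathrm{Alt}(b)$ for some $b\ge b_0$. Such an $M$ is perfect. Its *weight* is $\log|M/M^*|$. We need the following fact.

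> (F) Let $K'\trianglelefteq K$ be subnormal in $G$. The alternating composition factors of $K/K'$ of degree at least $b_0$ are, with multiplicity, the groups $M/M^*$ for the factors $M\le K$ with $M\not\le K'$.

By refining to a composition series, we may assume that $K/K'$ is simple. Any such $M$ then maps onto $K/K'$, with kernel $M^*$.

Suppose that $K/K'$ is alternating of degree at least $b_0$. A minimal subnormal subgroup of $K$ not contained in $K'$ is a factor, since all its proper normal subgroups lie in $K'$.

For uniqueness, take subnormal chains $K=X_0\trianglerighteq X_1\trianglerighteq\cdots$ and $K=Y_0\trianglerighteq Y_1\trianglerighteq\cdots$ ending at two such factors $M$ and $M'$. We have

$$[X_i\cap Y_{j-1},\,X_{i-1}\cap Y_j]\le X_i\cap Y_j .$$

Since $K/K'$ is perfect, induction on $i+j$ shows that each $X_i\cap Y_j$ maps onto it. So $M\cap M'$ is subnormal in $M$ and is not contained in $M^*$. Hence it equals $M$, and likewise $M'$. This proves (F).

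List the nodes as $B_1,B_2,\dots$, with parents before children. Let $G_j$ be the subgroup that fixes setwise all children of $B_1,\dots,B_j$, with $G_0=G$. This is a subnormal series ending at the trivial group, and $G_{j-1}/G_j$ is isomorphic to a subnormal subgroup of $P_{B_j}$. For a thin node it is therefore trivial, alternating or symmetric. By (7) and (F),

$$\log|G|\le Ck+\text{the total weight of all factors}. \tag{8}$$

**Step 3: narrow factors.** Let $K_B\trianglelefteq G$ be the subgroup fixing all blocks on the level of $B$. Let $K_B'\trianglelefteq K_B$ also fix all children of $B$. Say that a factor $M$ *owns* $B$ if $M\le K_B$ and $M\not\le K'_B$.

By (F), the owners of $B$ have total weight at most $\log|P_B|$. A thin node has at most one owner, which acts on its children as $\mathrm{Alt}(b_B)$ with kernel $M^*$. In each orbit that it moves, a factor owns nodes on exactly one level, namely the lowest level whose blocks it all fixes.

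Discard the factors that own a node that is not thin. Their total weight is at most $Ck$.

Let $M$ be a remaining factor, with $M/M^*\cong\mathrm{Alt}(b)$. Consider a node that $M$ does not own, on a level where it owns some node. Then $M$ fixes each child of this node, and the child has size at most $\log^2b$. Every nontrivial quotient of $M$ has order at least $b!/2$, so $M$ acts trivially on the child. Thus the support of $M$ is the union of the nodes it owns.

For $b\ge7$, all faithful actions of $\mathrm{Alt}(b)$ on $b$ points are equivalent. Group the children of the owned nodes according to their stabilizers in $M$. This partitions the support into columns $\Omega_1,\dots,\Omega_b$ of a common size $w$, which $M$ permutes as $\mathrm{Alt}(b)$.

If $w>\log^2b$, the weight of $M$ is at most

$$b\log b\le\frac{bw}{\log b}=\sum_{B\text{ owned}}\frac{bD_B}{\log b}\le\sum_{B\text{ owned}}\omega_B .$$

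By (7), discarding these factors costs at most $Ck$ more. Call the remaining factors *narrow*. Conjugation by $G$ permutes the narrow factors and their columns.

**Step 4: identifying the columns.** Let $M$ be narrow, and let $I\subseteq[b]$ have size at least $b/2$. We claim that the elements of $M$ supported on the columns in $I$ induce all of $\mathrm{Alt}(I)$.

Start with the preimage of $\mathrm{Alt}(I)$ in $M$, and pass successively to the kernel of its action on each column outside $I$. Each kernel is normal in the previous group and has index at most $w!<|I|!/2$. Since $\mathrm{Alt}(I)$ is simple, each kernel still maps onto it. This proves the claim.

Take two such sets $I_1\ni2$ and $I_2\ni3$ with $I_1\cap I_2=\{1\}$. Choose $g$ supported on the columns in $I_1$ with $g\Omega_1=\Omega_2$. Choose $h$ supported on the columns in $I_2$ with $h\Omega_1=\Omega_3$. Direct calculation gives

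$$ghg^{-1}h^{-1}=\prod_{x\in\Omega_1}(x\ \ gx\ \ hx).$$

For each $j\ge3$, conjugate this by an element $u_j$ that is supported on columns $3,\dots,b$ and sends $\Omega_3$ to $\Omega_j$. Identify $x\in\Omega_1$ with $gx\in\Omega_2$ and with $u_jhx\in\Omega_j$. The conjugates are then the 3-cycles $(1\,2\,j)$ of whole columns. They generate a copy of $\mathrm{Alt}(b)$ in $M$ that respects the identifications.

**Step 5: nesting.** Suppose the supports of distinct narrow factors $M,M'$ share a point $x$. They own distinct nodes $B,B'$ containing $x$, say with $B'\subsetneq B$. Then $B'$ lies in one column of $M$, say $\Omega_1$, and the degree of $M'$ satisfies $b'\le\log^2b$. So the support $S'$ of $M'$ has size at most $b'\log^2b'\le b-3$.

Distinct conjugates of $M'$ have disjoint supports, since they own different nodes on the same levels. Take a column 3-cycle $g\in M$ that moves $\Omega_1$ and two columns disjoint from $S'$. Then $gx\notin S'$, so $gS'\cap S'=\emptyset$. But $g$ fixes every point of $S'\setminus\Omega_1$. Hence $S'\subseteq\Omega_1$.

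**Step 6: the tower.** By Step 5, two narrow factors either have disjoint supports, or one lies inside a column of the other. Process them in order of increasing support. For each, take the tower already built on its first column, and transport it to the other columns by the copy of $\mathrm{Alt}(b)$ from Step 4.

The resulting tower group $W$ lies in $G$. By conjugation invariance, its racks are exactly the supports of the narrow factors. So $\log|W|$ is their total weight, and (8) gives $[G:W]\le C^k$. Since $G$ permutes the racks and their columns, the tower is regular when $G$ is transitive. ∎

Suppose a column of a rack $v$ has $T$ orbits of $q$-colorings, and write $b=b_v$. The number $O_v(q)$ of orbits for the rack lies between $T^b/b!$ and $2\binom{T+b-1}{b}$. Hence

$$(T/b)^b\le O_v(q)\le\big(12\max\{T,b\}/b\big)^b. \tag{9}$$

**Lemma 5.** *If $G$ is transitive, then $O_G(q)\le C^k\max\{1,\,q^k/|G|\}$.*

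*Proof.* Take the regular tower of Lemma 4, with parameters $(w_i,b_i)$ listed from the inside out. Let $h_i=\log O_v(q)/|v|$ for a rack $v$ of level $i$, and let $h_0=\log q$. By (9),

$$h_i\le\Big(h_{i-1}-\frac{\log b_i}{w_i}\Big)_++\frac{\log12}{w_i}.$$

Since $\sum_i1/w_i\le5/4$, it follows that

$$\frac1k\log O_W(q)\le\Big(\log q-\sum_i\frac{\log b_i}{w_i}\Big)_++C .$$

Finally, $k\sum_i(\log b_i)/w_i\ge\log|W|\ge\log|G|-Ck$, and $O_G(q)\le O_W(q)$. ∎

## Appendix E. Learning up to a Tower Group

Fix a tower on $\mathcal X$ with group $W$, and an integer $m\ge\max\{3,e^{C_0}\}$. Put $\tau=\log m$. In this appendix, colorings use $m$ colors, and $\operatorname{dist}$ denotes Hamming distance minimized over the relevant tower or rack group.

For a rack $v$ with $b$ columns of width $w$, a *type* is an orbit of colorings of $U_v$. Let $T$ be the number of types, and put $r=Tm^2w^2$. Call $v$ *long* if $b\ge2r$.

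Define a cost $\kappa$ that equals 1 on singletons, adds over the parts of a tower, and satisfies

$$\kappa(v)=\begin{cases}r\,\kappa(U_v),&v\text{ long},\\ b\,\kappa(U_v),&\text{otherwise}.\end{cases}$$

Call $v$ *learnable* if $b\ge2r\,m^{\kappa(U_v)}$. Let $A$ be the set of points that lie in no learnable rack.

**Lemma 6.** *Let $z'$ be a random coloring of a long rack, with independent columns. Let $\mu\in\mathbb R^T$ be its expected vector of type frequencies. From any $\mu^*$ with $\mathbb E\|\mu^*-\mu\|_2^2\le1/r$, one can compute a coloring $\tilde z$ with $\mathbb E\operatorname{dist}(\tilde z,z')\le2b/m$.*

*Proof.* Let $\bar\mu$ be the type frequencies of $z'$, so $\mathbb E\|\bar\mu-\mu\|_2^2\le1/b$. Choose $\tilde z$ whose frequencies $\tilde\mu$ are closest to $\mu^*$ in $\ell_1$.

The columns of $\tilde z$ and $z'$ can be matched by type, with $b\|\tilde\mu-\bar\mu\|_1/2\le b\|\mu^*-\bar\mu\|_1$ exceptions. Since $b>T$, two columns of $\tilde z$ have the same type, so the matching can be taken to be an even permutation. The expected Hamming cost is at most $2bw\sqrt{T/r}=2b/m$. ∎

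For a tower or rack $U$, let $e(U)=\frac2m\sum b_v$, summed over all its racks, including $U$ itself if it is a rack. Since $b_v=|v|/w_v$ and the widths grow geometrically, $e(U)\le3|U|/m$.

**Lemma 7.** *For each tower $U$ there is a randomized sketch with the following property. For every coloring $z$, it reads at most $\kappa(U)$ positions, chosen independently of $z$, and outputs $\tilde z$ with $\mathbb E\operatorname{dist}(\tilde z,z)\le e(U)$.*

*Proof.* Use induction. Read each singleton. In a rack that is not long, sketch every column.

In a long rack, choose $r$ columns uniformly with replacement, sketch them independently, and let $\mu^*$ be the resulting type frequencies. Apply Lemma 6, where $z'$ is the result of independently sketching all $b$ columns. The expected error is at most $b\,e(U_v)+2b/m=e(v)$. ∎

**Lemma 8.** *Let $t=\tau/C_0$, and let each color $z_x\in[m]$ be a known function of the pseudo-count $Z_x$. For every learnable rack $v$, one can compute from an independent $\mathrm{Poi}(n)$ sample a coloring $\hat z$ of $v$ with $\mathbb E\operatorname{dist}(\hat z,z|_v)\le3|v|/m$.*

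*Proof.* Take $\rho=1/m=e^{-C_0t}$. For each column $j$, independently choose the positions $J_j$ read by its sketch. If $J_j\subseteq S$, let $\xi_j$ be $m^{|J_j|}$ times the unit vector of the sketch's output type. Otherwise let $\xi_j=0$.

The $\xi_j$ are independent and are computable from the partial amplified sample. Their average is unbiased for the expected type frequencies $\mu$ of $z'$, the column-by-column sketch of $z|_v$. Its mean squared $\ell_2$ error is at most $m^{\kappa(U_v)}/b\le1/r$.

Theorem 1, applied to each coordinate of this average, gives $\mu^*(N)$ with the same bound. Lemmas 6 and 7 then give expected error at most $e(v)$. ∎

The next lemma shows that if many points lie outside the learnable racks, then $W$ has many orbits.

**Lemma 9.** *There is a constant $C_1$ such that, for all $q\ge m^{C_1}$,*

$$|A|\le C\,\frac{k+\log O_W(q)}{\log q}.$$

*Proof.* For a tower or rack, define the potential

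$$\Phi=\log O(q)-\log O(m)-2\tau\kappa .$$

It adds over the parts of a tower, and equals $\log q-3\tau$ on a singleton. For a rack $v$, write $\kappa'=\kappa(U_v)$.

If $v$ is learnable, then $O_v(q)\ge O_v(m)$ gives

$$\Phi(v)\ge-2\tau r\kappa'\ge-b\,\tau\kappa'e^{-\tau\kappa'}\ge-|v| .$$

If $v$ is not learnable, we use (9) in the form

$$\log\frac{O_v(q)}{O_v(m)}\ge b\Big(\log\frac{O_{U_v}(q)}{T}-\Big(\log\frac bT\Big)_+-\log12\Big).$$

There are two cases.

- If $v$ is not long, then $b/T\le2m^2w^2$ and $\kappa(v)=b\kappa'$.
- If $v$ is long, then $b/T\le2m^2w^2e^{\tau\kappa'}$ and $\kappa(v)\le b\kappa'/2$. The saving in $2\tau\kappa(v)$ pays for the extra term $b\tau\kappa'$.

In both cases,

$$\Phi(v)\ge b\,\Phi(U_v)-b\log(24m^2w^2). \tag{10}$$

Apply (10) from the outside in, stopping at learnable racks and singletons. Spread the loss at each rack equally over its points, so that each receives $\log(24m^2w^2)/w$.

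Since the widths grow geometrically, a point of $A$ receives at most $C\tau$ in total. Any other point lies in a maximal learnable rack, which has size at least $m$. All racks that charge this point therefore have $w\ge m$, and it receives at most $C$. Hence

$$\log O_W(q)\ge\Phi(\mathcal X)\ge|A|(\log q-C\tau)-Ck .$$

Take $C_1=2C$. ∎

## Appendix F. Proof of Theorem 3

We may assume that $q$ exceeds a large constant, since otherwise the empirical distribution suffices. We may also assume $n\ge k/\log q$, since $d_G\le2$. Put $m=\lfloor q^{1/C_1}\rfloor$, $t=(\log m)/C_0$ and $\lambda=np$. Then

$$t\ge c\log q,\qquad\sqrt m\ge\log^2q,\qquad n+k\le2n\log q. \tag{11}$$

**Step 1: localization.** Let $N'$ be the counts of a pilot sample of size $n$. Put $c_x=\lfloor\sqrt{N'_x}\rfloor$ and $a_x=c_x+1$. Let $H_1\le G$ be the stabilizer of the coloring $(c_x\bmod R)$, and let $H\le H_1$ be the stabilizer of $(c_x)$.

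Pairing a $q$-coloring with $(c_x\bmod R)$ shows that $O_{H_1}(q)\le O_G(qR)$. Also $\sum_x\lfloor c_x/R\rfloor\le\sqrt{kn}/R\le k$. At most $4^k$ nonnegative integer vectors have sum at most $k$, so $[H_1:H]\le4^k$.

Let $W\le H$ be the tower group from Lemma 4. Passing to a subgroup multiplies the number of orbits by at most the index, so $O_W(q)\le C^kO_G(qR)$. By Lemma 9, for every value of the pilot,

$$|A|\le A_{\max}:=C\,\frac{k+\log O_G(qR)}{\log q}.$$

**Step 2: quantization.** Let $M=m^{1/4}$. Place $m$ equally spaced points in the interval $[c_x^2-Ma_x,\ c_x^2+Ma_x]$, including its endpoints. Let $u_x$ be the point nearest to $Z_x/t$, and let $z_x\in[m]$ be its index.

Projection onto an interval is a contraction, and $(y-h)_+\le y^2/h$ for $y,h>0$. So

$$|u_x-\lambda_x|\le|Z_x/t-\lambda_x|+\frac1M\Big(a_x+\frac{(\lambda_x-c_x^2)^2}{a_x}\Big).$$

We have $a_x^2\ge N'_x+1$ and $|\lambda_x-c_x^2|\le|\lambda_x-N'_x|+2a_x$. The binomial count $N'_x$ satisfies the standard bounds

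$$\mathbb E(N'_x-\lambda_x)^8\le C(1+\lambda_x)^4,\qquad\mathbb E(N'_x+1)^{-2}\le C(1+\lambda_x)^{-2}.$$

By Cauchy–Schwarz, the expression in large parentheses has second moment at most $C(1+\lambda_x)$. Together with (11), this gives

$$\mathbb E\|u-\lambda\|_1^2\le Ck\Big(\frac nt+\frac{n+k}{\sqrt m}\Big)\le\frac{Ckn}{\log q}. \tag{12}$$

**Step 3: the estimate.** Condition on the pilot. Apply Lemma 8 to each maximal learnable rack, and let $\hat\lambda_x$ be the grid point with index $\hat z_x$. For $x\in A$, put $\hat\lambda_x=N'_x$.

The groups of these racks have disjoint supports outside $A$. So some $g\in W$ fixes $A$ pointwise and makes $\hat z$ and $gz$ differ in $h$ positions outside $A$, where $\mathbb Eh\le3k/m$.

Since $g$ preserves $(c_x)$, it preserves the grids. Using $\sum_xa_x^2\le2(n+k)$ and Cauchy–Schwarz,

$$\mathbb E\Big(\sum_{x\notin A}|\hat\lambda_x-(gu)_x|\Big)^2\le8M^2(n+k)\,\mathbb Eh\le\frac{Ckn}{\log q}. \tag{13}$$

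On $A$,

$$\mathbb E\Big(\sum_{x\in A}|N'_x-\lambda_x|\Big)^2\le A_{\max}\,\mathbb E\|N'-\lambda\|_2^2\le nA_{\max}. \tag{14}$$

Combining (12)–(14) gives $\mathbb E\|\hat\lambda/n-gp\|_1^2\le CA_{\max}/n$. Let $\hat p$ be a distribution nearest to $\hat\lambda/n$ in $\ell_1$, which at most doubles the error. Since $O_G(qR)\ge q$, the bound absorbs the cost $4/n$ of passing to a fixed sample size. ∎

## Appendix G. Lower Bounds and the Remaining Proofs

**Lemma 10.** *Let $d\le\|\cdot\|_1$ be a pseudometric on $\Delta_k$. Let $\mathcal P_1,\dots,\mathcal P_M$ be sets of distributions at pairwise $d$-distance at least $4\varepsilon$. Suppose that, under some prior on their union, $n$ samples identify the index of the set with probability at most $1/2$. Then some property $f$ that is 1-Lipschitz for $d$ has $n_f(\varepsilon)>n$.*

*Proof.* Choose independent uniform signs $\xi_j$ and set $f=2\varepsilon\xi_j$ on $\mathcal P_j$. This function is 1-Lipschitz for $d$, and extends to $\Delta_k$ by McShane's theorem.

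Let $\pi_j$ be the posterior probability of index $j$. Averaged over the signs, the Bayes risk of estimating $f$ is

$$4\varepsilon^2\Big(1-\mathbb E\sum_j\pi_j^2\Big)\ge4\varepsilon^2\big(1-\mathbb E\max_j\pi_j\big)\ge2\varepsilon^2 .$$

Some choice of signs attains at least this risk. ∎

### G.1 Optimality in Theorem 2

Divide $\mathcal X$ into $r$ strata of size $b$. Put

$$u_i(p)=\sum_{x\in\text{stratum }i}|p_x-1/k|,\qquad d(p,p')=\|u(p)-u(p')\|_1 .$$

The difference $u_i(p)-1/r$ is the mean of $\mathbf 1_{X\in\text{stratum }i}\,(|p_X-1/k|-1/k)/p_X$, and the ratio here lies in $[-1,1]$. So $s$ revealing samples estimate $u(p)$ with mean squared $\ell_1$ error at most $r/s$. Every $f$ that is 1-Lipschitz for $d$ therefore has $s_f(\varepsilon)\le\lceil r/\varepsilon^2\rceil$.

We use the following result of Valiant and Valiant [5, 6]. *There are constants $0<\alpha_0<\alpha_1$ such that, for large $b$, no test using $n_b=\lfloor cb/\log b\rfloor$ samples distinguishes, with probability $2/3$, the distributions on $[b]$ within $\ell_1$ distance $\alpha_0$ of uniform from those at distance at least $\alpha_1$.* By the minimax theorem, there are priors on the two classes whose $n_b$-sample laws are within total variation distance $0.7$.

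By the Gilbert–Varshamov bound, there is a binary code of length $r$ with at least $1.8^r$ words and minimum distance at least $cr$. Choose a uniformly random codeword. Give each stratum mass $1/r$, and draw its conditional distribution independently from the prior selected by its bit. Different codewords give distributions at $d$-distance at least $c(\alpha_1-\alpha_0)=:4\varepsilon_0$.

Let $n\le rn_b/100$. The numbers of samples in the strata are independent of the codeword, and at most $r/100$ of them exceed $n_b$. Condition on these numbers, and let $P_{i,0},P_{i,1}$ be the two possible laws of the data in stratum $i$. The probability of identifying the codeword is at most

$$1.8^{-r}\prod_i\int\max\{dP_{i,0},dP_{i,1}\}\le1.8^{-r}\cdot1.7^{\,r}\cdot2^{r/100}.$$

This is at most $1/2$ for large $r$. Lemma 10 gives $n_f(\varepsilon_0)\ge ck/\log b$. ∎

### G.2 Proof of Theorem 4

For the lower bounds, associate with a coloring $z\in[q]^{\mathcal X}$ the distribution

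$$p^z_x=(q+z_x)/\Sigma,\qquad\Sigma=\sum_x(q+z_x)\in[qk,2qk].$$

The value of $\Sigma$ is constant on orbits. Two colorings with the same $\Sigma$ satisfy

$$d_G(p^z,p^{z'})\ge\frac{\min_g\|z-gz'\|_1}{2qk},\qquad \mathrm{KL}(p^z\|p^{z'})\le\chi^2(p^z\|p^{z'})\le\frac{\|z-z'\|_\infty^2}{q^2}. \tag{15}$$

A function that is 1-Lipschitz for $d_G$ is a $G$-invariant Lipschitz property, so Lemma 10 with $d=d_G$ bounds $n_G$ from below.

**Part (a), sufficiency.** Fix $\varepsilon$ and $\alpha\in(0,1)$. Apply Theorem 3 with $n=\lceil\alpha k\rceil$, so that $R=1$. For fixed $q$ and large $k$, the mean squared error is at most $C/(\alpha\log q)$. This is at most $\varepsilon^2$ when $q$ is large enough. Since $\alpha$ is arbitrary, $n_G(\varepsilon)=o(k)$.

**Part (a), necessity.** Suppose that $\log O_G(q)\ge\alpha k$ along a subsequence, for some fixed $q$ and $\alpha>0$. Choose $\beta>0$ so that Hamming balls of radius $\beta k$ contain at most $e^{\alpha k/2}$ colorings.

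Keep the orbits with the most common value of $\Sigma$, losing a factor of at most $qk$. Then greedily select orbits at pairwise Hamming distance more than $\beta k$. For large $k$, at least $e^{\alpha k/3}$ orbits are selected.

By (15), their representatives give distributions that are $\beta/(2q)$-separated in $d_G$, with pairwise divergence at most 1. By Fano's inequality, $\lfloor\alpha k/12\rfloor$ samples identify a uniformly chosen one with probability at most $1/2$. Lemma 10 gives $n_G(\beta/(8q))\ge\alpha k/12$.

**Part (b), upper bound.** Put $E=\varepsilon|G|^{1/k}$. If $E$ is below a large constant, use the empirical estimator. Otherwise take

$$q=\lfloor E/2\rfloor,\qquad n=\lceil Ck/(\varepsilon^2\log E)\rceil\le k/\varepsilon^2 .$$

Then $R\le2/\varepsilon$, so $qR\le|G|^{1/k}$. Lemma 5 bounds $\log O_G(qR)$ by an absolute constant times $k$, and Theorem 3 completes the bound.

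**Part (b), lower bound.** Let $L$ be a large integer constant and assume $\varepsilon\le|G|^{-1/k}/(16L)$. Put

$$q_1=\lfloor1/(8L\varepsilon)\rfloor\ge|G|^{1/k},\qquad q=Lq_1 .$$

We have $O_G(q)\ge q^k/|G|$, while Lemma 5 gives $O_G(q_1)\le C^kq_1^k/|G|$. The map $z\mapsto\lceil z/L\rceil$ commutes with $G$. So some $q_1$-coloring has at least $(L/C)^k$ pairwise inequivalent preimages, and these lie in a box of side $L$.

Keep those with the most common value of $\Sigma$, losing a factor of at most $Lk$. At most $8^k$ integer vectors have $\ell_1$ norm at most $k$. A greedy selection therefore leaves at least

$$\frac{L^{k-1}}{k\,(8C)^k}\ge e^{2k}$$

colorings whose orbits are at pairwise $\ell_1$ distance more than $k$. The inequality holds for all $k\ge2$ once $L$ is large.

By (15), the corresponding distributions are at pairwise $d_G$-distance at least $1/(2q)\ge4\varepsilon$, with pairwise divergence at most $1/q_1^2$. For $n\le kq_1^2/2$, Fano's inequality bounds the probability of identifying a uniformly chosen one by

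$$\frac{k/2+\log2}{2k}\le\frac12 .$$

Lemma 10 gives $n_G(\varepsilon)\ge kq_1^2/2\ge ck/\varepsilon^2$. ∎
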